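# Provable Posterior Sampling on Real Matrix Orbits at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from the density $\exp\langle A,X\rangle$ on the real matrices with prescribed eigenvalues or singular values. Such densities are the posteriors of matrix denoising with a known spectrum, and the Gibbs measures of Brockett's cost for ordered principal component analysis. Under an explicit monotonicity condition on the prescribed spectrum, we prove a sharp variance inequality whose constants do not depend on $A$. The condition holds for Brockett's equally spaced weights and for the most likely spectrum of every invariant ensemble with a strongly convex potential. The inequality extends to general linear measurements, up to a sharp threshold on their anisotropy. Consequently, a Metropolis walk and the classical column-pair Gibbs sampler mix in polynomial time for every data matrix and temperature, without an eigengap or a warm start. Spectra that violate the condition are not covered.

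## 1 Introduction

Estimating a matrix whose rank grows with its dimension is a basic task in high-dimensional statistics and learning theory (Bun et al., 2016; Maillard et al., 2022; Xu et al., 2025). A signal $X$ is observed through
$$Y=\mathcal A(X)+\sigma W, \tag{1.1}$$
where $\mathcal A$ is linear and $W$ is standard Gaussian. If the spectrum of $X$ is known and its eigenvectors or singular vectors are not, the natural prior is the uniform measure $\nu$ on the matrices with that spectrum. The posterior is
$$\mu(\mathrm dX)\propto\underbrace{\exp\{-|Y-\mathcal A(X)|^2/(2\sigma^2)\}}_{\text{likelihood}}\ \underbrace{\nu(\mathrm dX)}_{\text{prior}} . \tag{1.2}$$
In denoising, $\mathcal A$ is the identity. Since $|X|$ is constant under $\nu$, the posterior becomes
$$\mu_A(\mathrm dX)\propto e^{\langle A,X\rangle}\nu(\mathrm dX),\qquad A=Y/\sigma^2. \tag{1.3}$$
For symmetric matrices, this is the real Harish-Chandra–Itzykson–Zuber (HCIZ) distribution.

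The same measure arises in optimization. Take $X=UNU^\top$, with $U$ orthogonal and $N=\operatorname{diag}(p,\dots,1)$. Then $\langle A,X\rangle$ is the cost of Brockett (1991). It equals the variance captured by the first $k$ columns of $U$, summed over all $k$, so its maximizers list the principal components in order. Thus (1.3) is the Gibbs measure of ordered PCA, with the inverse temperature absorbed into $A$.

Sampling from (1.3) is a nonconvex problem. For generic symmetric $A$, the potential has $p!$ critical points, and its Hessian becomes arbitrarily negative as $A$ grows. The Bakry–Émery criterion therefore applies only at high temperature. Leake et al. (2021) gave a polynomial-time sampler for *complex* Hermitian matrices by reduction to a log-concave density on a polytope. For real matrices, that reduction produces a density that is not log-concave. Efficient sampling on orthogonal orbits is an open problem that they trace to Chikuse (2003), and Ge et al. (2021) solved its rank-one case. In practice one runs the Gibbs sampler of Hoff (2009), for which we know of no polynomial mixing bound. This leaves two questions:

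- *Can a real orbit with a full spectrum be sampled in polynomial time for every data matrix and every temperature?*
- *Do the local Markov chains used in practice achieve this?*

### 1.1 Contributions

We answer both questions affirmatively for an explicit open cone of spectra, which includes Brockett's weights. To our knowledge, these are the first polynomial guarantees at all temperatures for real orbits with a growing number of distinct eigenvalues or singular values.

(i) We prove a variance inequality for (1.3) that is uniform in $A$ and is attained at $A=0$ (Theorem 3.3). For Brockett's cost, the Poincaré constant is at most $p/4$ for every $A$, whereas it is at least $(p+1)/6$ already at $A=0$.

(ii) We extend the inequality to the posterior (1.2). The signal-to-noise ratio is arbitrary, and only its variation across directions is restricted (Theorem 3.5). The permitted variation cannot be increased in general (Proposition 3.6).

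(iii) We prove polynomial mixing from a uniformly random start, both for a Metropolis walk and for the column-pair Gibbs sampler (Theorem 4.2).

We do not settle the problem for arbitrary spectra. Remark 3.4 describes what is excluded.

### 1.2 Notation and Organization

The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean or Frobenius inner product and norm, and $e_i$ are the standard basis vectors. The rotation by $\theta$ in the coordinate plane $(i,j)$ is $R_{ij}(\theta)$. Gradients, Hessians and Laplacians on a submanifold refer to the induced metric. The Poincaré constant $C_{\rm P}(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\,\mathbb E_\mu|\nabla f|^2$ for all $C^1$ functions $f$. Running times refer to real arithmetic.

Section 2 describes the orbits. Section 3 states the variance inequalities and the algorithms, Section 4 gives the mixing bounds, and Section 5 concludes. The appendices contain related work, examples and all proofs.

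## 2 Preliminaries

### 2.1 Matrix orbits

We treat two cases together, with $p\ge2$. Each has a space $\mathbb V$ of matrices, a group $\mathbb G$ acting orthogonally on it, and a set of *roots* $\alpha\in\mathbb R^p$ with multiplicities $m_\alpha$.

- **Symmetric case.** Here $\mathbb V$ is the space of symmetric $p\times p$ matrices, $\mathbb G=O(p)$ and $g\cdot X=gXg^\top$. The roots are $e_i-e_j$ for $i<j$, with multiplicity one. The spectrum satisfies $\lambda_1>\dots>\lambda_p$.
- **Rectangular case.** Here $\mathbb V=\mathbb R^{p\times q}$ with $q>p$, $\mathbb G=O(p)\times O(q)$ and $(g_1,g_2)\cdot X=g_1Xg_2^\top$. The roots are $e_i\pm e_j$ for $i<j$, with multiplicity one, and $e_i$, with multiplicity $q-p$. The spectrum satisfies $\lambda_1>\dots>\lambda_p>0$.

Let $\Lambda=\operatorname{diag}(\lambda)\in\mathbb V$, let $M=\mathbb G\cdot\Lambda$, and let $\nu$ be the invariant probability measure on $M$. Define
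$$d_\alpha=\langle\alpha,\lambda\rangle>0,\qquad h=\sum_\alpha\frac{m_\alpha\,\alpha}{d_\alpha},\qquad \rho_\alpha=\frac{\langle\alpha,h\rangle}{d_\alpha}. \tag{2.1}$$
In the symmetric case, these read
$$h_i=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j},\qquad \rho_{e_i-e_j}=\frac{h_i-h_j}{\lambda_i-\lambda_j}.$$

### 2.2 Elementary rotations

Each root determines a subgroup $\mathcal K_\alpha$ of $\mathbb G$. In the symmetric case, $\mathcal K_{e_i-e_j}=\{R_{ij}(\theta)\}$. In the rectangular case, $\mathcal K_{e_i\mp e_j}=\{(R_{ij}(\theta),R_{ij}(\pm\theta))\}$. Finally, $\mathcal K_{e_i}$ consists of the pairs $(I,g)$ in which $g$ is a rotation of the coordinates $i,p+1,\dots,q$.

For $X=g\cdot\Lambda$, put
$$S_\alpha(X)=g\mathcal K_\alpha\cdot\Lambda,\qquad E_\alpha(X)=T_XS_\alpha(X),\qquad n_\alpha(X)=-\frac{g\cdot\operatorname{diag}(\alpha)}{d_\alpha}.$$
We write $v_\alpha$ and $\nabla_\alpha f$ for the projections of $v$ and $\nabla f$ onto $E_\alpha$.

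**Proposition 2.1 (Geometry of the orbit).** *The manifold $M$ is connected, and the objects above do not depend on the choice of $g$. Moreover:*

*(i) The tangent space is the orthogonal sum of the $E_\alpha$. The second fundamental form is $\mathrm{II}(v,v')=\sum_\alpha\langle v_\alpha,v'_\alpha\rangle n_\alpha$.*

*(ii) Each $S_\alpha(X)$ is a round sphere of dimension $m_\alpha$ and radius $1/|n_\alpha|$, and it is totally geodesic in $M$. For each fixed $\alpha$, the measure $\nu$ is a mixture of the uniform measures on these spheres.*

*(iii) The Ricci curvature is $\operatorname{Ric}(v,v)=\sum_\alpha(\rho_\alpha-|n_\alpha|^2)|v_\alpha|^2$.*

These facts belong to the classical theory of isoparametric submanifolds (Palais and Terng, 1988). Appendix C.1 verifies them directly.

## 3 Spherical Decomposition and Gaussian Splitting

Section 3.1 treats the measures (1.3), Section 3.2 passes to general measurements, and Section 3.3 describes the samplers.

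### 3.1 A variance inequality for every data matrix

Conditioned on a sphere $S_\alpha$, the measure $\mu_A$ is a von Mises–Fisher law. Tilting never lowers the spectral gap of a sphere.

**Proposition 3.1 (Tilted spheres).** *For every $m\ge1$ and $a\in\mathbb R^{m+1}$, the law with density proportional to $e^{\langle a,x\rangle}$ on the unit sphere $S^m$ has Poincaré constant at most $1/m$.*

We need the exact constant, and prove it in Appendix C.2.

The spheres through a point do not form a product, so Proposition 3.1 cannot be tensorized. However, by Proposition 2.1(i), the Hessian of $\langle A,X\rangle$ has no entries between different spaces $E_\alpha$. Hence every term of Bochner's formula that involves $A$ belongs to a single sphere, where Proposition 3.1 controls it. Let
$$L_A=\Delta+\langle\nabla\langle A,\cdot\rangle,\nabla\,\cdot\,\rangle$$
be the generator of the Langevin diffusion for $\mu_A$.

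**Proposition 3.2 (Integrated curvature bound).** *For every $A\in\mathbb V$ and every smooth $f$,*
$$\mathbb E_{\mu_A}(L_Af)^2\ \ge\ \sum_\alpha\rho_\alpha\,\mathbb E_{\mu_A}|\nabla_\alpha f|^2 .$$

Appendix C.3 contains the proof. The bound is useful when its coefficients are positive, and this is our only condition on the spectrum.

**Assumption 1 (Admissible spectrum).** The constant $\rho:=\min_\alpha\rho_\alpha$ is positive. Equivalently, $h_1>\dots>h_p$, with $h_p>0$ in the rectangular case.

Appendix B verifies the assumption in the following cases.

| Spectrum | Bound |
|---|---|
| Brockett's weights $(p,\dots,1)$, symmetric case | $\rho\ge4/p$ |
| Most likely spectrum of an invariant ensemble with potential $v''\ge c>0$ | $\rho\ge c$ |
| Zeros of the Hermite polynomial $\mathrm{He}_p$, symmetric case | all $\rho_\alpha=1/2$ |
| Square roots of the zeros of the Laguerre polynomial $L_p^{(q-p-1)}$, rectangular case | all $\rho_\alpha=1$ |

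After rescaling, the last two families converge to the semicircle law and to the singular-value form of the Marchenko–Pastur law.

**Theorem 3.3 (Uniform variance inequality).** *Under Assumption 1, for every $A\in\mathbb V$ and every $C^1$ function $f$,*
$$\operatorname{Var}_{\mu_A}f\ \le\ \sum_\alpha\frac1{\rho_\alpha}\,\mathbb E_{\mu_A}|\nabla_\alpha f|^2 . \tag{3.1}$$
*In particular, $C_{\rm P}(\mu_A)\le1/\rho$ and*
$$\operatorname{Cov}_{\mu_A}(X)\preceq\rho^{-1}\mathrm{Id}. \tag{3.2}$$
*Equality holds in (3.1) when $A=0$ and $f(g\cdot\Lambda)=\langle C,g\cdot\operatorname{diag}(h)\rangle$, for any $C\in\mathbb V$.*

The proof is in Appendix C.4. The Langevin diffusion therefore contracts the $\chi^2$-divergence by the factor $e^{-2\rho t}$, whatever the data. For the Hermite and Laguerre spectra, the spectral gap is smallest at $A=0$.

**Remark 3.4 (Scope of the assumption).** Assumption 1 restricts the prior and leaves the data free. The matrix $A$ may have any rank, repeated eigenvalues and arbitrarily large norm. The restriction on the prior is nevertheless substantial. It excludes repeated values in $\lambda$, and it fails for gapped spectra such as $(10,1,0)$. It also depends on the individual spacings, so closeness to an admissible limiting density does not imply it.

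### 3.2 General linear measurements

Let $Q=\mathcal A^*\mathcal A/\sigma^2$, and define the *anisotropy* $w=\lambda_{\max}(Q)-\lambda_{\min}(Q)$. Since $|X|$ is constant on $M$, the posterior (1.2) equals
$$\mu_{A,J}(\mathrm dX)\propto e^{V(X)}\nu(\mathrm dX),\qquad V(X)=\langle A,X\rangle+\tfrac12\langle X,JX\rangle, \tag{3.3}$$
where $A=\mathcal A^*Y/\sigma^2$ and $J=\lambda_{\max}(Q)\mathrm{Id}-Q$. Note that $0\preceq J\preceq w\,\mathrm{Id}$.

Following Bauerschmidt and Bodineau (2019), consider a noisy copy $Z=J^{1/2}X+W'$ of $X$, with $W'$ an independent standard Gaussian. Given $Z$, the law of $X$ has the form (1.3), so Theorem 3.3 applies to it. By (3.2), the law of $Z$ is strongly log-concave when $w<\rho$. Both halves of the decomposition are then controlled.

**Theorem 3.5 (Linear inverse problems).** *Let Assumption 1 hold, and let $0\preceq J\preceq w\,\mathrm{Id}$ with $w<\rho$. Then, for every $A\in\mathbb V$,*
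$$C_{\rm P}(\mu_{A,J})\le\frac1{\rho-w}.$$

**Proposition 3.6 (Sharpness of the threshold).** *Let $\lambda$ consist of the zeros of $\mathrm{He}_p$, so that $\rho=1/2$. There are operators $0\preceq J_p\preceq\rho\,\mathrm{Id}$ such that $C_{\rm P}(\mu_{0,J_p})\to\infty$ as $p\to\infty$.*

These two results are proved in Appendices C.5 and C.6.

### 3.3 Sampling algorithms

In the rectangular case, view $\mathbb G$ as a group of block-diagonal matrices. Let $\mathbb B$ be its linear span, whose dimension is $D=p^2$ in the symmetric case and $D=p^2+q^2$ in the rectangular case.

Let $\Xi\in\mathbb B$ have density $\varphi(\xi)\propto(1-|\xi|^2)_+^2$. It can be drawn as the first $D$ coordinates of a uniform point on $S^{D+5}$. For $0<r\le1/4$, define the random rotation
$$\gamma_r=\operatorname{polar}(I+r\Xi)\in\mathbb G,$$
where $\operatorname{polar}$ denotes the orthogonal polar factor. This factor is the nearest orthogonal matrix, so $|\gamma_r-I|\le2r$.

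**Algorithm 1 (Metropolis walk for (3.3)).** Draw $X\sim\nu$ and repeat:

1. With probability $1/2$, skip this iteration.
2. Draw a fresh $\gamma_r$ and set $X'=\gamma_r\cdot X$.
3. Replace $X$ by $X'$ with probability $\min\{1,e^{V(X')-V(X)}\}$.

**Algorithm 2 (Column-pair Gibbs sampler for (1.3), symmetric case).** Draw $U$ uniformly from $O(p)$, maintain $X=U\Lambda U^\top$, and repeat:

1. Choose a pair $i<j$ uniformly.
2. Draw $\theta$ with density proportional to $\exp\langle A,UR_{ij}(\theta)\cdot\Lambda\rangle$.
3. Replace $U$ by $UR_{ij}(\theta)$.

In step 2, the angle $2\theta$ has a von Mises law, which can be sampled exactly in constant expected time (Best and Fisher, 1979).

## 4 Convergence Guarantee

The mixing bounds involve the parameters
$$\delta=\min_\alpha d_\alpha,\qquad \ell=|A|+w|\lambda|,\qquad b=1+\ell\|\lambda\|_\infty,\qquad \Gamma=\frac1{(\rho-w)\delta^2}.$$
The potential $V$ is $\ell$-Lipschitz on the convex hull of $M$. The spacing $\delta$ belongs to the prescribed spectrum, and satisfies $\delta^{-1}\le|h|$ by Appendix B.

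### 4.1 From gradients to finite rotations

We first convert a Poincaré inequality into a bound in terms of random rotations.

**Proposition 4.1.** *For every probability measure $\mu$ on $M$, every $r\in(0,1/4]$ and every bounded Borel function $f$,*
$$\operatorname{Var}_\mu f\le\Big\{2+\frac{8(D+4)C_{\rm P}(\mu)}{r^2\delta^2}\Big\}\,\mathbb E\{f(\gamma_r\cdot X)-f(X)\}^2,$$
*where $X\sim\mu$ is independent of $\gamma_r$.*

Appendix D.1 proves this by smoothing $f$ with $\gamma_r$.

### 4.2 Non-asymptotic convergence rate

**Theorem 4.2 (Polynomial mixing).** *Let Assumption 1 hold, let $w<\rho$, and let $\varepsilon\in(0,1)$. There is an absolute constant $C_0$ such that, after $n$ iterations, the law of $X$ is within total variation distance $\varepsilon$ of the target in each of the following cases.*

*(i) Algorithm 1 is run with $r=1/(4b)$, and*
$$n\ge C_0\,\underbrace{(1+Db^2\Gamma)}_{\text{relaxation time}}\ \underbrace{\{\ell|\lambda|+\log(1/\varepsilon)\}}_{\text{cold start and accuracy}} .$$

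*(ii) Algorithm 2 is run, so that $w=0$, and*
$$n\ge C_0\,p^{10}(1+b^2\Gamma)\{\ell|\lambda|+\log(1/\varepsilon)\}.$$

The proof is in Appendix D.2. We have not optimized the exponents.

**Corollary 4.3 (Ordered PCA).** *Let $N=\operatorname{diag}(p,\dots,1)$. For every symmetric $A$, the law on $O(p)$ with density proportional to $\exp\operatorname{tr}(AUNU^\top)$ can be sampled to total variation error $\varepsilon$ in time $\operatorname{poly}(p,|A|,\log(1/\varepsilon))$.*

Indeed, here $\delta=1$ and $\Gamma\le p/4$. Given $X$, the target law of $U$ is uniform over the $2^p$ choices of column signs. It therefore suffices to run either algorithm and randomize these signs.

**Remark 4.4 (Exchanging the two spectra).** For diagonal $A$ and $\Lambda$, the map $U\mapsto U^\top$ exchanges their roles in $\operatorname{tr}(AU\Lambda U^\top)$. The real HCIZ distribution can thus be sampled by these algorithms whenever *either* spectrum is admissible. The other spectrum is arbitrary.

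## 5 Discussion

On an admissible orbit, a single variance inequality holds for all linear potentials. It gives rapid mixing for ordered PCA and matrix denoising at every temperature, and for linear inverse problems below a sharp anisotropy threshold.

Three questions remain. The main one is whether polynomial mixing holds for all spectra. Proposition 3.2 remains valid for gapped spectra, but gives no spectral gap there. The second is whether a uniform logarithmic Sobolev inequality holds, which would reduce the cost of a cold start. The third is whether a discrete-time sampler can achieve polylogarithmic dependence on $|A|$.

## Outline of Appendices

(i) **Appendix A:** related work and the origin of the techniques.

(ii) **Appendix B:** examples of admissible spectra.

(iii) **Appendix C:** proofs for Sections 2 and 3.

(iv) **Appendix D:** proofs for Section 4.

## A Related Work

### A.1 Sampling on orbits

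Leake et al. (2021) sample complex HCIZ distributions for all spectra. Their reduction sends Haar measure to the uniform measure on a Gelfand–Tsetlin polytope. In the real case, the image measure has inverse square-root singularities on the facets.

For real matrices, Ge et al. (2021) treat rank one at every temperature, and Moitra and Risteski (2020) treat low-rank factorization at low noise. Yun and Dudeja (2025) give an asymptotically accurate sampler at fixed rank under an eigengap.

General analyses of sampling on manifolds include Li and Erdogdu (2023) and Capel et al. (2026), which work under conditions on the landscape. The preprint arXiv:2612.42045 derives a warm-start bound for a geodesic Metropolis walk on Stiefel manifolds.

For an invariant ensemble with a strongly convex potential, the Poincaré inequality follows from log-concavity, as used for example by Xu et al. (2025). This does not imply Theorem 3.3, because Poincaré inequalities need not survive conditioning on the spectrum.

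### A.2 Techniques

Combining Bochner's identity with the spectral gaps of one-dimensional conditionals is an idea of Helffer and Ledoux for spin systems (see Ledoux, 2001). Proposition 3.2 carries it from coordinate lines to the noncommuting families of spheres in an orbit.

Inequalities for tilted spheres that are uniform in the field go back to Zhang et al. (2011). We claim no novelty for Proposition 3.1.

The passage from Theorem 3.3 to Theorem 3.5 is the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

Without a potential, first eigenvalues of minimal isoparametric hypersurfaces were determined by Tang and Yan (2013). Theorem 3.3 agrees with their result for the Hermite spectrum with $p=3$ and $A=0$.

## B Examples of Admissible Spectra

**Equally spaced weights.** Let $\lambda_i=p+1-i$. Then $h_i=\sum_{k=1}^{p-i}k^{-1}-\sum_{k=1}^{i-1}k^{-1}$, so
$$h_i-h_{i+1}=\frac1i+\frac1{p-i}\ge\frac4p .$$
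Each $\rho_\alpha$ is an average of such differences. Hence $\rho\ge4/p$.

For the lower bound quoted in Section 1.1, let $s=\langle C,X\rangle$, where $C$ is symmetric and traceless with $|C|=1$. For a uniform unit vector $u$, we have $\mathbb E(u^\top Cu)^2=2/\{p(p+2)\}$. On any symmetric orbit, writing $u_i$ for the eigenvectors of $X$, it follows that
$$|\nabla s|^2=1-\sum_i(u_i^\top Cu_i)^2,\qquad \mathbb E_\nu|\nabla s|^2=\frac p{p+2}. \tag{B.1}$$
The traceless part of $X$ is isotropic in a space of dimension $(p-1)(p+2)/2$. For Brockett's weights, its squared norm is $p(p^2-1)/12$. Thus $\operatorname{Var}_\nu s=p(p+1)/\{6(p+2)\}$, and $C_{\rm P}(\nu)\ge(p+1)/6$.

**Most likely spectra.** Let $v''\ge c>0$, with $v$ even in the rectangular case. Consider the matrix ensemble with Lebesgue density proportional to $\exp\{-\sum_iv(\lambda_i)\}$. Up to a constant, its ordered spectrum has log-density
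$$\sum_\alpha m_\alpha\log\langle\alpha,\lambda\rangle-\sum_iv(\lambda_i).$$
This function is strictly concave, and tends to $-\infty$ at the boundary and at infinity. At its maximizer, $h_i=v'(\lambda_i)$. Every $\rho_\alpha$ is then a difference quotient of $v'$, where in the rectangular case we use that $v'$ is odd. Hence $\rho\ge c$.

By Stieltjes' electrostatic characterization (Szegő, 1975, Section 6.7), the choice $v(x)=x^2/4$ in the symmetric case gives the Hermite spectrum. The choice $v(x)=x^2/2$ in the rectangular case gives the Laguerre spectrum.

**The minimal spacing.** For distinct $x_i,x_j,x_k$ and $a\in\{0,1\}$, the cyclic sum of $x_i^a/\{(x_i-x_j)(x_i-x_k)\}$ vanishes. Expand $|h|^2$ and apply this identity, with $(x,a)=(\lambda,0)$ in the symmetric case and $(x,a)=(\lambda^2,1)$ in the rectangular case. The cross terms involving $q-p$ cancel by antisymmetry. We obtain
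$$|h|^2=\sum_\alpha m_\alpha^2|\alpha|^2/d_\alpha^2\ge\delta^{-2}.$$

## C Proofs for Sections 2 and 3

### C.1 Proof of Proposition 2.1

In the symmetric case, the stabilizer of $\Lambda$ consists of the diagonal sign matrices $T$. In the rectangular case, it consists of the pairs $(T,T\oplus O)$ with $O\in O(q-p)$. It meets every component of $\mathbb G$, so $M$ is connected. It also fixes all diagonal matrices and normalizes each $\mathcal K_\alpha$, so $S_\alpha$, $E_\alpha$ and $n_\alpha$ are well defined. By invariance, it suffices to compute at $\Lambda$.

*Step 1. The tangent space.* Let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$ and $c\in\mathbb R^p$. The generators of the groups $\mathcal K_\alpha$ act as follows:
$$\begin{aligned}
\Omega_{ij}\operatorname{diag}(c)-\operatorname{diag}(c)\Omega_{ij}&=-(c_i-c_j)(e_ie_j^\top+e_je_i^\top),\\
\Omega_{ij}\operatorname{diag}(c)+\operatorname{diag}(c)\Omega_{ij}&=(c_i+c_j)(e_ie_j^\top-e_je_i^\top),\\
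\operatorname{diag}(c)(e_iz^\top-ze_i^\top)&=c_i\,e_iz^\top,\qquad z\perp e_1,\dots,e_p .
\end{aligned}\tag{C.1}$$
Only the first line is needed in the symmetric case. Taking $c=\lambda$ shows that the $E_\alpha$ are orthogonal and span the matrices with zero diagonal. Every tangent vector has zero diagonal. So the $E_\alpha$ span the tangent space, and the normal space consists of the diagonal matrices.

The displayed generators of different roots are orthogonal in $\mathbb B$. Hence (C.1) also shows that, at any $X\in M$, each tangent vector $v$ can be written as
$$v=\tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}\,e^{t\Omega}\cdot X,\qquad\Omega\in\mathbb B\text{ antisymmetric},\qquad|\Omega|\le\sqrt2\,|v|/\delta . \tag{C.2}$$

*Step 2. The second fundamental form.* Consider the normal field $\xi_c(g\cdot\Lambda)=g\cdot\operatorname{diag}(c)$. By (C.1), its derivative along $v\in E_\alpha$ is $(\langle\alpha,c\rangle/d_\alpha)v$. Therefore, for any tangent vector $v'$,
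$$\langle\mathrm{II}(v,v'),\xi_c\rangle=-\langle\partial_v\xi_c,v'\rangle=\langle v,v'\rangle\langle n_\alpha,\xi_c\rangle .$$
This proves (i).

*Step 3. The spheres.* Write the $(i,j)$ block of $\Lambda$ as
$$\tfrac12(\lambda_i+\lambda_j)I_2+\tfrac12(\lambda_i-\lambda_j)\operatorname{diag}(1,-1).$$
The group $\mathcal K_{e_i-e_j}$ fixes the first term and moves the second around a circle. The group $\mathcal K_{e_i+e_j}$ does the opposite. The group $\mathcal K_{e_i}$ moves row $i$ over a sphere of radius $\lambda_i$. In every case the radius is $d_\alpha/|\alpha|=1/|n_\alpha|$.

A unit-speed great circle of $S_\alpha$ has acceleration of length $|n_\alpha|$ in $\mathbb V$. By (i), the component of this acceleration normal to $M$ is $n_\alpha$. The tangential component therefore vanishes, and $S_\alpha$ is totally geodesic.

Finally, if $g$ and $k$ are independent Haar elements of $\mathbb G$ and $\mathcal K_\alpha$, then $gk\cdot\Lambda\sim\nu$. Conditioning on $g$ gives the mixture in (ii).

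*Step 4. Curvature.* The mean curvature vector is $H=\sum_\alpha m_\alpha n_\alpha=-\xi_h$, so $\langle H,n_\alpha\rangle=\rho_\alpha$. For an orthonormal tangent basis $(t_k)$, the Gauss equation gives
$$\operatorname{Ric}(v,v)=\langle H,\mathrm{II}(v,v)\rangle-\sum_k|\mathrm{II}(v,t_k)|^2=\sum_\alpha(\rho_\alpha-|n_\alpha|^2)|v_\alpha|^2 .\qquad\blacksquare$$

### C.2 Proof of Proposition 3.1

Write points of $S^m$ as $(t,z)\in\mathbb R\times\mathbb R^m$, with density proportional to $e^{\kappa t}$ and $\kappa\ge0$. The generator $L=\Delta+\kappa\langle\nabla t,\nabla\cdot\rangle$ has discrete spectrum and smooth eigenfunctions. Let $-Lf=\tau f$ with $f$ nonconstant. We show that $\tau\ge m$, using
$$\Delta t=-mt,\qquad\Delta z_1=-mz_1,\qquad|\nabla t|^2=1-t^2,\qquad\langle\nabla t,\nabla z_1\rangle=-tz_1 .$$

*Case 1. The function $f$ is not invariant under $O(m)$ acting on $z$.* Some reflection of $z$ changes $f$, and this reflection commutes with $L$. Subtracting the reflected function and rotating coordinates, we may assume that $f$ is nonzero and odd in $z_1$.

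Put $c=\kappa/(m+2)$ and $\psi=z_1e^{-ct}$. Then
$$L\psi=\{-m+((m+2)c-\kappa)t-c(\kappa-c)(1-t^2)\}\psi .$$
The term linear in $t$ vanishes and $0\le c\le\kappa$, so $-\psi L\psi\ge m\psi^2$.

Since $f$ vanishes on $\{z_1=0\}$, we can write $f=\psi u$ with $u$ smooth. Now $|\nabla f|^2=\psi^2|\nabla u|^2+\langle\nabla(u^2\psi),\nabla\psi\rangle$. Integration by parts gives
$$\tau\,\mathbb Ef^2=\mathbb E|\nabla f|^2\ge-\mathbb E(u^2\psi L\psi)\ge m\,\mathbb Ef^2 .$$

*Case 2. The function $f$ is invariant.* Then $f=F(t)$, where $F$ is smooth on $[-1,1]$, because a smooth radial function of $z$ is a smooth function of $|z|^2=1-t^2$. The eigenvalue equation is
$$(1-t^2)F''+\{\kappa(1-t^2)-mt\}F'=-\tau F .$$
Differentiate it and substitute $F'=e^{-ct}u$, now with $c=2\kappa/(m+2)\le\kappa$. This gives
$$(1-t^2)u''+\{(\kappa-2c)(1-t^2)-(m+2)t\}u'=\{m+c(\kappa-c)(1-t^2)-\tau\}u .$$
After changing the sign of $f$ if necessary, $u$ has a positive maximum at some $t_0\in[-1,1]$. The left side is nonpositive at $t_0$. Indeed, at an interior maximum $u'=0$ and $u''\le0$, and at an endpoint $t_0u'(t_0)\ge0$. Hence $\tau\ge m$. $\blacksquare$

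### C.3 Proof of Proposition 3.2

On a closed manifold with density proportional to $e^V$ and generator $L=\Delta+\langle\nabla V,\nabla\cdot\rangle$, the integrated Bochner formula (Bakry et al., 2014) states that
$$\mathbb E(Lf)^2=\mathbb E\{|\nabla^2f|^2+(\operatorname{Ric}-\nabla^2V)(\nabla f,\nabla f)\}. \tag{C.3}$$
Take $V=\langle A,X\rangle$, so that $\nabla^2V=\langle A,\mathrm{II}\rangle$ on $M$. Let $\nabla^2_\alpha f$ be the restriction of $\nabla^2f$ to $E_\alpha\times E_\alpha$, and define
$$\Psi_\alpha=|\nabla^2_\alpha f|^2-(|n_\alpha|^2+\langle A,n_\alpha\rangle)|\nabla_\alpha f|^2 .$$

*Step 1. Bochner's formula on the orbit.* The spaces $E_\alpha$ are orthogonal, so $|\nabla^2f|^2\ge\sum_\alpha|\nabla^2_\alpha f|^2$. By (C.3) and parts (i) and (iii) of Proposition 2.1,
$$\mathbb E_{\mu_A}(L_Af)^2\ge\sum_\alpha\mathbb E_{\mu_A}\Psi_\alpha+\sum_\alpha\rho_\alpha\,\mathbb E_{\mu_A}|\nabla_\alpha f|^2 . \tag{C.4}$$

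*Step 2. Bochner's formula on one sphere.* Fix $S=S_\alpha(X)$. Let $\mathbb E_S$ and $L_S$ be the expectation and generator for the density proportional to $e^V$ on $S$.

Since $S$ is totally geodesic, Hessians on $S$ are restrictions of Hessians on $M$. The Ricci curvature of $S$ is $(m_\alpha-1)|n_\alpha|^2$. Thus (C.3) on $S$ reads
$$\mathbb E_S(L_Sf)^2=\mathbb E_S\Psi_\alpha+m_\alpha|n_\alpha|^2\,\mathbb E_S|\nabla_\alpha f|^2 .$$
By Proposition 3.1 and scaling, $-L_S$ has spectral gap at least $m_\alpha|n_\alpha|^2$. Expanding $f$ in eigenfunctions gives
$$\mathbb E_S(L_Sf)^2\ge m_\alpha|n_\alpha|^2\,\mathbb E_S|\nabla_\alpha f|^2 .$$
Therefore $\mathbb E_S\Psi_\alpha\ge0$.

*Step 3. Conclusion.* The function $\Psi_\alpha e^V$ has a nonnegative average over every sphere $S_\alpha$. By Proposition 2.1(ii), it has a nonnegative integral against $\nu$. The first sum in (C.4) can therefore be dropped. $\blacksquare$

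### C.4 Proof of Theorem 3.3

By approximation, assume that $f$ is smooth. Since $M$ is compact and connected, there is a smooth $u$ with $-L_Au=f-\mathbb Ef$. By Cauchy–Schwarz and Proposition 3.2,
$$\begin{aligned}
\operatorname{Var}f=\mathbb E\langle\nabla f,\nabla u\rangle
&\le\Big(\sum_\alpha\rho_\alpha^{-1}\mathbb E|\nabla_\alpha f|^2\Big)^{1/2}\Big(\sum_\alpha\rho_\alpha\mathbb E|\nabla_\alpha u|^2\Big)^{1/2}\\
&\le\Big(\sum_\alpha\rho_\alpha^{-1}\mathbb E|\nabla_\alpha f|^2\Big)^{1/2}(\operatorname{Var}f)^{1/2}.
\end{aligned}$$
This proves (3.1). For $f=\langle C,X\rangle$ we have $|\nabla f|\le|C|$, which gives (3.2).

For the equality case, let $A=0$, $u=\langle C,X\rangle$ and $f=\langle C,\xi_h\rangle$. Since $\Delta X=H=-\xi_h$, we have $-\Delta u=f$. Step 2 of Appendix C.1 gives $\nabla_\alpha f=\rho_\alpha\nabla_\alpha u$. Hence
$$\operatorname{Var}f=\mathbb E\langle\nabla f,\nabla u\rangle=\sum_\alpha\rho_\alpha^{-1}\mathbb E|\nabla_\alpha f|^2 .\qquad\blacksquare$$

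### C.5 Proof of Theorem 3.5

Let $X\sim\mu_{A,J}$ and $Z=J^{1/2}X+W'$. Their joint law is proportional to
$$\exp\{\langle A+J^{1/2}Z,X\rangle-|Z|^2/2\}\,\nu(\mathrm dX)\,\mathrm dZ .$$
Thus $X$ given $Z$ has law $\mu_{A+J^{1/2}Z}$. By (3.2), the negative log-density of $Z$ has Hessian
$$\mathrm{Id}-J^{1/2}\operatorname{Cov}(X\mid Z)J^{1/2}\succeq(1-w/\rho)\,\mathrm{Id}.$$
By the Brascamp–Lieb inequality, the law of $Z$ has Poincaré constant at most $(1-w/\rho)^{-1}$.

Let $F(Z)=\mathbb E\{f(X)\mid Z\}$. Then $\nabla F=J^{1/2}\operatorname{Cov}(X,f\mid Z)$. Cauchy–Schwarz and (3.2) give $|\nabla F|^2\le(w/\rho)\operatorname{Var}(f\mid Z)$. Consequently,
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid Z)+\operatorname{Var}F\le\frac{\mathbb E\operatorname{Var}(f\mid Z)}{1-w/\rho}\le\frac{\mathbb E|\nabla f|^2}{\rho-w},$$
where the last step applies Theorem 3.3 conditionally on $Z$. $\blacksquare$

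### C.6 Proof of Proposition 3.6

Let $s=\langle C,X\rangle$ be as in (B.1), and set $J_pX=\frac12\langle C,X\rangle C$. Since $h=\lambda/2$, we have $\Delta s=-s/2$.

Let $\chi(t)=\mathbb E_\nu e^{\mathrm its}$. Integration by parts gives $\chi'(t)=-2t\,\mathbb E_\nu(|\nabla s|^2e^{\mathrm its})$. By (B.1),
$$|\chi'(t)+2t\chi(t)|\le\frac{4|t|}{p+2}.$$
Hence $\chi(t)\to e^{-t^2}$, and under $\nu$ the variable $s$ converges in law to $N(0,2)$. Fatou's lemma then gives $\mathbb E_\nu e^{s^2/4}\to\infty$. For every fixed $K$,
$$\mu_{0,J_p}(|s|\le K)\le\frac{e^{K^2/4}}{\mathbb E_\nu e^{s^2/4}}\to0 .$$
The Hermite spectrum is symmetric about zero, so $s$ has mean zero under $\mu_{0,J_p}$. Its variance therefore diverges, while $|\nabla s|\le1$. $\blacksquare$

## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

Let $\bar f(X)=\mathbb Ef(\gamma_r\cdot X)$. Fix $X$, and for $B\in\mathbb B$ near $\mathbb G$ define
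$$F(B)=\mathbb Ef(\operatorname{polar}(B+r\Xi)\cdot X).$$
This is the convolution of a bounded function with a compactly supported $C^1$ density, so it is $C^1$.

For $g\in\mathbb G$, we have $\operatorname{polar}(g+r\Xi)=\operatorname{polar}(I+r\Xi g^\top)g$, and $\Xi g^\top$ has the law of $\Xi$. Thus $F(g)=\bar f(g\cdot X)$, and $\bar f$ is $C^1$. Differentiating the density and using $\int\partial_\Omega\varphi=0$, we get
$$\partial_\Omega F(I)=-\frac1r\,\mathbb E\big[\{f(\gamma_r\cdot X)-f(X)\}\,\partial_\Omega\log\varphi(\Xi)\big].$$
Integration in polar coordinates over the unit ball gives
$$\mathbb E|\nabla\log\varphi(\Xi)|^2=\frac{16\int|\xi|^2\,\mathrm d\xi}{\int(1-|\xi|^2)^2\,\mathrm d\xi}=2D(D+4).$$
By radial symmetry, $\mathbb E\{\partial_\Omega\log\varphi(\Xi)\}^2=2(D+4)|\Omega|^2$. Cauchy–Schwarz and (C.2) now yield
$$|\nabla\bar f(X)|^2\le\frac{4(D+4)}{r^2\delta^2}\,\mathbb E_{\gamma_r}\{f(\gamma_r\cdot X)-f(X)\}^2 .$$
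Finally, $\operatorname{Var}f\le2\operatorname{Var}\bar f+2\mathbb E(f-\bar f)^2$. Apply the Poincaré inequality to the first term and Jensen's inequality to the second. $\blacksquare$

### D.2 Proof of Theorem 4.2

We first factor a small rotation into small plane rotations.

**Lemma D.1.** *If $\gamma\in O(p)$ and $|\gamma-I|\le\eta\le1/2$, then $\gamma=\prod_{i<l}R_{il}(\theta_{il})$, in lexicographic order, with $|\theta_{il}|\le\pi\eta/2$.*

*Proof.* Every leading principal block $\gamma_{[j]}$ is within $1/2$ of the identity, so its determinant is positive. Also $\gamma_{[j]}^\top\gamma_{[j]}=I-C^\top C$, where $C$ is the block below it and $|C|\le\eta$. Hence $\det\gamma_{[j]}\ge\sqrt{1-\eta^2}$.

For each $(i,l)$ in lexicographic order, rotate rows $i$ and $l$ so as to eliminate entry $(l,i)$. Suppose that, before this step, all leading minors are positive and the first $i-1$ rows and columns are those of $I$. The pivot $(i,i)$ then equals the $i$th leading minor and is positive. We can take the angle in $(-\pi/2,\pi/2)$, and the pivot is multiplied by $1/\cos\theta_{il}$.

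Leading minors of order $j<i$ or $j\ge l$ are unchanged. For $i\le j<l$, the entries $(i+1,i),\dots,(j,i)$ are already zero. That minor is therefore the pivot times an unchanged factor, and it too is multiplied by $1/\cos\theta_{il}$.

Once column $i$ is finished, it equals $e_i$, and by orthogonality so does row $i$. The induction thus continues, and the process ends at $I$. The leading minors never decrease and end at one, so
$$\cos\theta_{il}\ge\det\gamma_{[i]}\ge\sqrt{1-\eta^2}.$$
Hence $|\sin\theta_{il}|\le\eta$, which gives the claim. $\blacksquare$

Write $\mu$ for the target. By Theorem 3.5, $C_{\rm P}(\mu)/\delta^2\le\Gamma$. For $g\in\mathbb G$ and $X\in M$, we have $|g\cdot X-X|\le2\|\lambda\|_\infty|g-I|$, and therefore
$$|V(g\cdot X)-V(X)|\le2b\,|g-I| . \tag{D.1}$$

*Step 1. The Metropolis walk.* The inverse $\gamma_r^{-1}=\operatorname{polar}(I+r\Xi^\top)$ has the law of $\gamma_r$. The proposal is thus symmetric with respect to $\nu$, and the chain is reversible for $\mu$.

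With $r=1/(4b)$, inequality (D.1) shows that each proposal is accepted with probability at least $1/e$. The Dirichlet form of the lazy chain is consequently at least
$$\frac1{4e}\,\mathbb E\{f(\gamma_r\cdot X)-f(X)\}^2 .$$
By Proposition 4.1, its relaxation time is at most $4e\{2+128(D+4)b^2\Gamma\}$.

*Step 2. The Gibbs sampler.* Let $U\in O(p)$ have density proportional to $e^{V(U\cdot\Lambda)}$, and regard $f$ as a function of $U$. Let $P_\alpha$ denote conditional expectation given the sphere $S_\alpha$, and put $K=p(p-1)/2$. The transition operator is $K^{-1}\sum_\alpha P_\alpha$, and its Dirichlet form is
$$\mathcal E(f)=\frac1K\sum_\alpha\|f-P_\alpha f\|_{L^2(\mu)}^2 .$$

Take $r=1/(6p^2b)$ and fix a value $\gamma$ of $\gamma_r$. Let $g_0=I,\dots,g_K=\gamma$ be the partial products in Lemma D.1, applied with $\eta=2r$. Then
$$|g_k-I|\le\sqrt2\,\pi rK\le\frac1{2b}.$$
By (D.1), applied to $Ug_kU^\top$, the law of $Ug_k$ has density at most $e$ with respect to the law of $U$.

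If the $k$th factor belongs to $\mathcal K_\alpha$, then $P_\alpha f$ takes the same value at $Ug_{k-1}$ and at $Ug_k$. Hence
$$\|f(Ug_k)-f(Ug_{k-1})\|_{L^2}\le2\sqrt e\,\|f-P_\alpha f\|_{L^2(\mu)} .$$
Each root occurs once. Summing over $k$ and applying Cauchy–Schwarz gives
$$\mathbb E\{f(U\gamma)-f(U)\}^2\le4eK^2\,\mathcal E(f).$$

The law of $\gamma_r$ is invariant under conjugation, so $(U,\gamma_rU)$ and $(U,U\gamma_r)$ have the same distribution. Proposition 4.1 therefore bounds the relaxation time by
$$4eK^2\{2+288(p^2+4)p^4b^2\Gamma\}=O\big(p^{10}(1+b^2\Gamma)\big).$$

*Step 3. Conclusion.* The oscillation of $V$ on $M$ is at most $2\ell|\lambda|$, so $\chi^2(\nu\,\|\,\mu)\le e^{2\ell|\lambda|}$. Both transition operators are self-adjoint and positive semidefinite. If $t_{\rm rel}$ denotes the relaxation time, the total variation distance after $n$ iterations is therefore at most $\exp(\ell|\lambda|-n/t_{\rm rel})$. Substituting the bounds of Steps 1 and 2 proves the theorem. $\blacksquare$
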